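# On the Spurious Local Minima of Sphere-Constrained Sparse Blind Deconvolution with Incoherent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse blind deconvolution seeks a short kernel $a_0$ and a sparse signal $x_0$ given $y=a_0\circledast x_0$. A standard approach minimizes a Lasso cost with penalty $\lambda$ over kernels of unit norm. For a single spike $x_0$ and a kernel with incoherent shifts, Zhang, Lau, Kuo, Cheung, Pasupathy and Wright proved that the nontrivial local minima of a *simplified* cost are signed shift truncations of $a_0$. We show that, for every $\lambda<1/(3\sqrt2)$, no positive bound on the coherence extends this theorem to the cost itself. There are kernels of length $k$ and coherence $O_\lambda(\sqrt{\log k/k})$ for which the Lasso cost has $\Omega_\lambda(k^2)$ local minima, each with correlation below $\min\{2/3,\sqrt2\lambda^{1/3}\}$ with every shift truncation. These minima persist under small noise and for long Bernoulli activations of rate at most $c_\lambda/k$. In the single-spike setting the range of $\lambda$ is optimal within a factor of three, while the simplified cost has the exact coherence threshold $\lambda^2$. A second single-spike construction, for small $\lambda$ and coherence at most $\exp(-\lambda^{-1/15}/5)$, has spurious minima for every enlarged kernel window and every smaller penalty.

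## 1 Introduction

In blind deconvolution one observes $y=a_0\circledast x_0$ and knows neither factor. The problem becomes meaningful when the factors are structured. A common structure is that $a_0$ is short and $x_0$ is sparse: $a_0$ may be the signature of a defect in a microscopy image, the waveform of a neuron, or a camera blur.

The usual method minimizes a squared error plus a sparsity penalty over both unknowns. With a simplex constraint on the kernel, this favors the uninformative kernel $\delta$ [BVG13, PF14]. Zhang et al. [ZLK+17] studied the sphere constraint instead, and observed that local minima resemble shifted and truncated copies of $a_0$. They proved this for a single spike and an incoherent kernel, after replacing the term $\|a\circledast x\|_2^2$ of the cost by $\|x\|_2^2$. They then proposed a two-stage algorithm for the original cost, which finds a local minimum, zero-pads it, and lowers the penalty.

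Later theory allows denser $x_0$ but also modifies the cost. The paper [ZKW18] analyzes a preconditioned $\ell^4$ objective on part of the sphere, and [KLZW19] analyzes a smoothed form of the simplified cost near spans of a few shifts. Experiments in [LQK+19] indicate that the exact and simplified costs have similar geometry for incoherent kernels, and recommend the exact cost in practice. The survey [ZQW20] places these results among problems whose local minima are symmetric copies of the truth.

In this paper, we ask whether the replacement made in [ZLK+17] can be undone by assuming more incoherence. For $\lambda<1/(3\sqrt2)$ it cannot. We construct kernels that satisfy the hypothesis of [ZLK+17, Theorem 2.1] with an arbitrarily large margin, and whose exact cost has far more spurious local minima than there are shift truncations. A second construction shows that zero padding and smaller penalties need not remove spurious minima. To our knowledge, these are the first counterexamples for the exact cost under the hypothesis of that theorem.

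Section 2 compares the two costs. Section 3 treats the two-stage algorithm. Section 4 covers noise and random activations, and Section 5 lists what remains open. All proofs are in the appendices.

Signals are real and indexed by $\mathbb Z_m$, and $\circledast$ is circular convolution. We always assume $m\ge 2k$ and identify $\mathbb R^k$ with the signals supported on $[0,k)$. The operator $\iota^*$ restricts to this window, and $(s_\tau v)(i)=v(i-\tau)$. An unmarked vector norm is the $\ell^2$ norm.

## 2 Incoherence and Global Geometry

For a unit vector $a$, the exact and simplified costs are

$$\varphi_\lambda(a)=\min_x\psi_\lambda(a,x),\qquad \psi_\lambda(a,x)=\tfrac12\|y-a\circledast x\|^2+\lambda\|x\|_1,$$

$$\widehat\varphi_\lambda(a)=\min_x\ \tfrac12\|y\|^2-\langle a\circledast x,y\rangle+\tfrac12\|x\|^2+\lambda\|x\|_1 .$$

Until Section 4, $x_0$ is a single unit spike, so $y=a_0\in\mathbb S^{k-1}$.

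### 2.1 Shift Truncations and Coherence

Let $w_\tau=\iota^*s_{-\tau}a_0$. The *signed shift truncations* are the vectors $\pm w_\tau/\|w_\tau\|$ with $w_\tau\neq0$. There are fewer than $4k$ of them. Both costs take their maximum value $1/2$ wherever $x=0$ is optimal. We call a cost **benign** if every local minimizer on $\mathbb S^{k-1}$ with value below $1/2$ is a signed shift truncation.

We use two quantities:

$$\mu(a_0)=\max_{\tau\ne\tau'}|\langle w_\tau,w_{\tau'}\rangle|,\qquad \operatorname{corr}(a)=\max_f\frac{|\langle a,f\rangle|}{\|f\|}.$$

Here $f$ ranges over the nonzero *fragments* of $a_0$, meaning shifts of restrictions of $a_0$ to subintervals of $[0,k)$. Every nonzero $w_\tau$ is a fragment, and $\operatorname{corr}$ is 1-Lipschitz.

Theorem 2.1 of [ZLK+17] states that $\widehat\varphi_\lambda$ is benign for $\lambda<1$ under the following hypothesis. For every unit $a$, the Gram matrix of the normalized $w_\tau$ with $|\langle a,w_\tau\rangle|>\lambda$ differs from the identity by less than $\lambda^2/6$ in operator norm.

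This hypothesis holds whenever

$$\mu(a_0)\le\lambda^6/12. \tag{2.1}$$

Indeed, if there are $N\geq1$ such indices, then $N\lambda^2<1+N\mu$, so $N<2/\lambda^2$. Each off-diagonal entry of the normalized Gram matrix has modulus at most $\mu/\lambda^2$.

### 2.2 Global Geometry of the Simplified Cost

For the simplified cost, the admissible coherence can be determined exactly.

**Proposition 2.1.** *Let $0<\lambda<1$. If $\mu(a_0)\le\lambda^2$, then $\widehat\varphi_\lambda$ is benign. For every $\mu_0>\lambda^2$, there is a kernel with $\mu(a_0)\le\mu_0$ for which $\widehat\varphi_\lambda$ is not benign.*

**Proof.** See Appendix B. ∎

### 2.3 Global Geometry of the Exact Cost

A *two-lobe kernel of width $\ell$* has the form $a_0=(u+v)/\sqrt2$, where $u$ and $v$ are unit vectors supported on $[0,\ell)$ and $[k-\ell,k)$.

**Theorem 2.2.** *For every $0<\lambda<1/(3\sqrt2)$ there is $\delta>0$ with the following property. Let $a_0$ be any two-lobe kernel with $1\le\ell\le\delta k$ and $\mu(a_0)\le\delta$, and let $y=a_0$. Then $\varphi_\lambda$ has at least $\delta k^2$ local minimizers $\bar a$ on $\mathbb S^{k-1}$ that satisfy*

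$$\operatorname{corr}(\bar a)<\min\{2/3,\ \sqrt2\,\lambda^{1/3}\} \tag{2.2}$$

*and $\varphi_\lambda(\bar a)<\frac32\lambda^{2/3}$. Their optimal activations have pairwise different supports of size two.*

**Proof.** See Appendix C. ∎

Take $\ell=\lfloor\delta k\rfloor$ and fill both lobes with independent random signs. By Lemma G.1, $\mu(a_0)=O_\lambda(\sqrt{\log k/k})$ with probability at least $1-2/k$. For large $k$, such a kernel satisfies both (2.1) and the assumptions of the theorem. Its simplified cost is benign, yet its exact cost has quadratically many local minima at distance more than $\sqrt{2/3}$ from every signed shift truncation. As $\lambda\to0$, these minima become orthogonal to all fragments while their cost tends to zero.

The mechanism lies in the term that $\widehat\varphi_\lambda$ discards. A mixture of two shift truncations is explained by two spikes, say at distance $d$. In the exact cost, the mixture can be stabilized by a negative autocorrelation at lag $d$. It acquires one by growing a train of echoes with weights $1,-\kappa,\kappa^2,\dots$, and it is stable once $\kappa>1/3$. The relevant coherence is thus that of the *candidate* $a$, which incoherence of $a_0$ does not control.

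Some upper bound on $\lambda$ is necessary.

**Lemma 2.3.** *If $y=a_0$ and $\lambda^2>(1+\mu(a_0))/2$, then $\varphi_\lambda$ is benign.*

**Proof.** See Appendix D. ∎

So the range in Theorem 2.2 cannot extend beyond $1/\sqrt2$, which is three times its endpoint.

## 3 A Trap for the Two-Stage Algorithm

The minima of Theorem 2.2 rely on the ends of the window, so one may hope that zero padding removes all spurious minima. We now give an example that does not rely on the window.

We model the second stage of [ZLK+17, Algorithm 1] by a **run**, which is a finite sequence of the following moves:

1. Enlarge the window, padding the current kernel with zeros.
2. Decrease the penalty.
3. Follow a continuous path on the current sphere along which the current exact cost does not increase.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every sufficiently large $n$, there exist $k$ and $a_0,a_\star\in\mathbb S^{k-1}$ with*

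$$\mu(a_0)\le 0.8^{\,n},\qquad \operatorname{corr}(a_\star)\le C/\sqrt n,$$

*and the following holds for $y=a_0$, every $m\ge2k$, every $0<\lambda\le n^{-15}$, and every window $[0,k)\subseteq I\subseteq\mathbb Z_m$.*

*(a) On the unit sphere of $\mathbb R^I$, the cost $\varphi_\lambda$ has a local minimizer $\bar a$ with $\|\bar a-a_\star\|\le1/n$.*

*(b) Every run that starts at $\bar a$ with penalty $\lambda$, and keeps the penalty at least $\lambda/n$, stays within distance $1/n$ of $a_\star$.*

**Proof.** See Appendix E. ∎

At $\lambda=n^{-15}$ the coherence is at most $\exp(-\lambda^{-1/15}/5)$, and (2.1) holds throughout the run. Hence no condition of the form $\mu\le c\lambda^{D}$ ensures that the second stage, with a fixed ratio of initial to final penalty, recovers $a_0$ from every nontrivial local minimum. This is consistent with [ZLK+17, Lemma 3.1], which requires $\lambda$ close to one and a start near $a_0$.

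The vector $a_\star$ comes from a wrong exact factorization $a_0=a_\star\circledast x_\star$ with $n$ spikes. We remove the spectrum of $a_0$ where the Fourier transform of $x_\star$ is small, which makes the factorization stable. We then redistribute that energy so that all autocorrelations of $a_0$ are exponentially small. This last step is a continuous analogue of the folklore fact that random bits, conditioned on their sum modulo three, have exponentially small bias.

## 4 Further Extensions

The minima of Theorem 2.2 lie behind barriers whose height depends only on $\lambda$. They therefore survive perturbations of the data, including the Bernoulli activations used in the experiments of [ZLK+17] when the rate is low.

**Corollary 4.1.** *Let $\lambda,\delta,a_0$ be as in Theorem 2.2. There is $\delta'>0$, depending only on $\lambda$, such that $\varphi_\lambda$ has at least $\delta k^2$ local minimizers satisfying (2.2) in each of the following cases.*

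*(a) The observation is any vector with $\|y-a_0\|\le\delta'$.*

*(b) The observation is $y=a_0\circledast x_0$, where $x_0$ has independent $\mathrm{Ber}(\theta)$ entries and $0<\theta\le\delta'/k$. Here the conclusion holds with probability tending to one as $m\to\infty$, with $a_0$ and $\theta$ fixed.*

**Proof.** See Appendix F. ∎

## 5 Discussions

For $\lambda<1/(3\sqrt2)$, a global theorem for the exact cost must use more about the kernel than a bound on its coherence. Several questions remain open.

- We do not know whether small coherence suffices for $1/(3\sqrt2)\le\lambda\le1/\sqrt2$.
- Our kernels are not uniformly distributed on the sphere, and our examples do not decide that case.
- We do not estimate the probability that a random initialization reaches these minima.
- The length $k$ in Theorem 3.1 is very large and is not quantified, and the exponent $15$ is not optimized.

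## A Notations

We write $\mu=\mu(a_0)$. For $a\in\mathbb R^k$ we have $\langle s_\tau a,a_0\rangle=\langle a,w_\tau\rangle$.

**Optimality conditions.** Let $r=y-a\circledast x$. The vector $x$ minimizes $\psi_\lambda(a,\cdot)$ if and only if

$$|\langle s_\tau a,r\rangle|\le\lambda\ \text{ for all }\tau,\qquad \langle s_\tau a,r\rangle=\lambda\operatorname{sign}(x_\tau)\ \text{ whenever }x_\tau\ne0. \tag{A.1}$$

The minimizer is unique if the inequality is strict off the support and the active shifts of $a$ are linearly independent.

**Fourier transform.** We write $\widehat x(\omega)=\sum_\tau x_\tau e^{i\tau\omega}$.

## B Proof of Proposition 2.1

**Sufficiency.** Let $\bar a$ be a local minimizer with value below $1/2$. Its optimal activation is the soft thresholding of $(\langle\bar a,w_\tau\rangle)_\tau$ and is nonzero. Let $x$ list the absolute values of its nonzero entries, and let $W$ have the corresponding signed vectors $w_\tau$ as columns. Put

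$$X=\|x\|_1,\qquad \gamma=\langle\bar a,Wx\rangle=\|x\|^2+\lambda X>\lambda X .$$

With $x$ fixed, $\bar a$ locally maximizes $\langle a,Wx\rangle$ on the sphere, so $Wx=\gamma\bar a$. Substituting $a=Wx'/\|Wx'\|$ for $x'$ near $x$ shows that $x$ locally maximizes

$$\|Wx'\|-\tfrac12\|x'\|^2-\lambda\mathbf 1^{T}x'.$$

Let $B=W^TW/\gamma-\mathrm{Id}$. The first-order condition is $Bx=\lambda\mathbf 1$. The Hessian is $B$ minus a rank-one matrix, so $B$ has at most one positive eigenvalue.

We have $x^TBx=\lambda X>0$, and $h=e_1-x/X$ satisfies $h^TBx=0$. Therefore $h^TBh\le0$, which reads $B_{11}\le\lambda/X$. It follows that

$$\lambda=(Bx)_1\le\frac\lambda X x_1+\frac\mu\gamma(X-x_1).$$

If $x$ has two or more entries, this gives $\mu\ge\lambda\gamma/X>\lambda^2$, a contradiction. So $x$ has one entry, and $\bar a=Wx/\gamma$ is a signed shift truncation.

**Sharpness.** Choose $\lambda^2<\nu<\min\{\mu_0,\lambda\}$. Take $g$ from Lemma G.1 with $\Omega=[0,k)$, and let $a_0$ be the normalization of $\sqrt{1-\nu}\,g+\sqrt{\nu/k}\,\mathbf 1$. As $k\to\infty$, uniformly over intervals $J$ with $J,J+\tau\subseteq[0,k)$,

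$$\sum_{i\in J}a_0(i)a_0(i+\tau)=\big(\nu+(1-\nu)1_{\tau=0}\big)\frac{|J|}k+o(1).$$

In particular $\mu\le\nu+o(1)$. Soft thresholding gives

$$\widehat\varphi_\lambda(a)=\tfrac12-\tfrac12\sum_\tau\big(|\langle a,w_\tau\rangle|-\lambda\big)_+^2 .$$

For $a=\mathbf 1/\sqrt k$ and $|\tau|<k$, we have $\langle a,w_\tau\rangle=\sqrt\nu(1-|\tau|/k)+o(1)$. Hence $\widehat\varphi_\lambda(a)\to-\infty$.

Now let $a$ be a signed shift truncation retaining $\vartheta k$ entries, and consider its inner product with any other $w_\tau$. If $\vartheta\le\lambda^2/2$, its modulus is at most $\sqrt{\vartheta+o(1)}<\lambda$ by Cauchy–Schwarz. Otherwise its modulus is at most $\nu\sqrt\vartheta+o(1)<\lambda$. Thus $\widehat\varphi_\lambda(a)\ge0$. For large $k$, no global minimizer is a signed shift truncation. ∎

## C Proof of Theorem 2.2

Define $\kappa\in(1/3,1)$ and $c$ by

$$\lambda=\frac{(1-\kappa)^{3/2}}{2\sqrt{1+\kappa}},\qquad c=\sqrt{\frac{1-\kappa^2}2}.$$

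This is possible because the first expression decreases from $1/(3\sqrt2)$ to $0$ on $[1/3,1]$. We have

$$1-\kappa<2\lambda^{2/3},\qquad c<\min\{2/3,\ \sqrt2\lambda^{1/3}\}. \tag{C.1}$$

We will choose a small $\eta>0$, then a large integer $n$, then a small $\delta$. These choices, and all constants in $O(\cdot)$, depend only on $\lambda$.

**A function of three variables.** Let

$$G(P,Q,\rho)=\frac{(P-2\lambda)^2}{4(1-\rho)}+\frac{Q^2}{4(1+\rho)},\qquad z_\star=\big(\sqrt{1-\kappa^2},\,0,\,\kappa\big).$$

We claim that $z_\star$ is a strict local maximizer of $G$ on the closed unit ball of $\mathbb R^3$.

Since $2\lambda/\sqrt{1-\kappa^2}=(1-\kappa)/(1+\kappa)<1$, the function $G$ is strictly increasing in $P$ near $z_\star$. It therefore suffices to consider the unit sphere. With $(P,Q)=\sqrt{1-\rho^2}\,(\cos\phi,\sin\phi)$,

$$4G=(1+\rho)\Big(\cos\phi-\frac{2\lambda}{\sqrt{1-\rho^2}}\Big)^2+(1-\rho)\sin^2\phi .$$

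This is even in $\phi$, so its $\phi$-derivative and mixed derivative vanish at $\phi=0$. On that line, near $\rho=\kappa$,

$$2\sqrt G=\sqrt{1+\rho}-\frac{2\lambda}{\sqrt{1-\rho}}.$$

The right side has negative second derivative, and its first derivative vanishes at $\rho=\kappa$. Finally,

$$\partial_\phi^2(4G)\big|_{z_\star}=2(1-3\kappa)<0 .$$

This proves the claim. For all small $\eta$ we therefore have

$$\Delta:=G(z_\star)-\max\{G(z):\|z\|\le1,\ \|z-z_\star\|=\eta\}>0. \tag{C.2}$$

Also $G(z_\star)=\kappa^2/(1+\kappa)$, so by (C.1),

$$\tfrac12-G(z_\star)=\frac{(1-\kappa)(1+2\kappa)}{2(1+\kappa)}<\tfrac32\lambda^{2/3}. \tag{C.3}$$

**The echo trains.** Choose integers $d,p,q$ with

$$\frac k{n+2/3}\le d\le\frac k{n+1/3},\qquad \frac d3\le p\le\frac{2d}3,\qquad q=d-p .$$

Since $1\le\ell\le\delta k$, for small $\delta$ there are at least $\delta k^2$ such pairs $(p,q)$, and each has $d\ge9\ell$. Note that $e:=k-nd\in[d/3,2d/3]$. Put

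$$u_j=s_{p+jd}\,u,\qquad v_j=s_{-q-jd}\,v\quad(0\le j<n),\qquad b=c\sum_{j<n}(-\kappa)^j(u_j+v_j).$$

Each of these $2n$ blocks lies in an interval of length $\ell$ inside $[\ell,k-\ell)$. Modulo $d$, the intervals are $[p,p+\ell)$ for the $u_j$ and $[p+e-\ell,p+e)$ for the $v_j$. Thus distinct blocks are separated by gaps of length at least $\ell$. In particular they are orthonormal, and $\|b\|^2=1-\kappa^{2n}$.

A fragment of $a_0$ has at most two pieces. Each has length at most $\ell$, and they are more than $k-2\ell$ apart. So a fragment meets at most one block, and

$$\operatorname{corr}(b)\le c. \tag{C.4}$$

**Reduction to three variables.** For $a\in\mathbb S^{k-1}$, define $z(a)=(P,Q,\rho)$ by

$$P=\frac{\langle a,u_0+v_0\rangle}{\sqrt2},\qquad Q=\frac{\langle a,u_0-v_0\rangle}{\sqrt2},\qquad \rho=-\langle a,s_da\rangle .$$

Write $a=a'+a''$, where $a'$ keeps the coordinates in $[0,k)$ whose residue modulo $d$ lies in $[p,p+\ell)$. Define

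$$Ua=\iota^*s_{-d}a'+\iota^*s_da''.$$

The map $U$ is a contraction with $\langle a,Ua\rangle=-\rho$ and $Uu_0=Uv_0=0$. Hence $\|Ua\|^2\le1-P^2-Q^2$, and

$$\|Ua+\rho a\|^2=\|Ua\|^2-\rho^2\le1-\|z(a)\|^2. \tag{C.5}$$

In particular $z(a)$ lies in the unit ball. Let

$$\mathcal K=\{a\in\mathbb S^{k-1}:\|z(a)-z_\star\|\le\eta\}.$$

For $a\in\mathcal K$, (C.5) gives $\|Ua+\kappa a\|=O(\sqrt\eta)$. The numbers $\alpha_j=\langle a,u_j\rangle$ satisfy $|\alpha_0-c|\le\eta$ and

$$\alpha_{j+1}+\kappa\alpha_j=\langle Ua+\kappa a,u_j\rangle\qquad(j<n-1).$$

Solving this recursion and applying the inequalities of Bessel and Young, we find that $(\alpha_j-c(-\kappa)^j)_{j<n}$ has norm $O(\sqrt\eta)$. The same holds with $v_j$ in place of $u_j$. So $\langle a,b\rangle\ge\|b\|^2-O(\sqrt\eta)$, and

$$\|a-b\|=O(\eta^{1/4}+\kappa^n)\qquad(a\in\mathcal K). \tag{C.6}$$

We have $w_{-p}=u_0/\sqrt2$ and $w_q=v_0/\sqrt2$. The Gram matrix of $s_{-p}a$ and $s_qa$ has eigenvectors $(1,\pm1)$ with eigenvalues $1\mp\rho$. Hence, on $\mathcal K$,

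$$\min_{x_1,x_2\in\mathbb R}\ \tfrac12\|a_0-x_1s_{-p}a-x_2s_qa\|^2+\lambda(x_1+x_2)=\tfrac12-G(z(a)). \tag{C.7}$$

Both minimizing coefficients equal $\bar x+O(\eta)$, where $\bar x=\kappa/\sqrt{1-\kappa^2}$. They are therefore positive. Let $r(a)$ be the residual in (C.7).

**No other spike is active.** First, any two distinct members of the indexed family $\{s_\tau u,\ s_\tau v\}_\tau$ have inner product at most $2\mu$ in modulus. Indeed, if they overlap, translate both so that their supporting intervals start in $[\ell,2\ell)$. They then equal $\sqrt2w_\tau$ and $\sqrt2w_{\tau'}$ for some $\tau\ne\tau'$.

Let $r_b=a_0-\bar x(s_{-p}b+s_qb)$. Using $\bar xc=\kappa/\sqrt2$, we compute

$$r_b=\frac{1-\kappa}{\sqrt2}\sum_{j<n}(-\kappa)^j\big(s_{jd}u+s_{-jd}v\big)+\frac{(-\kappa)^n}{\sqrt2}\big(s_{nd}u+s_{-nd}v\big).$$

Expand $\langle s_\tau b,r_b\rangle$. The last term of $r_b$ contributes $O(\kappa^n)$. Pairs of distinct translates contribute $O(\mu)$ in total, since their coefficients are absolutely summable.

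In the remaining terms, identical translates occur only when $\tau=-p+ld$ with $-n<l\le n$, and these values are distinct modulo $m$. For such $\tau$, summing the two geometric series gives

$$\langle s_\tau b,r_b\rangle=\frac{\lambda}{1-\kappa}\Big((-\kappa)^{|l|}+(-\kappa)^{|l-1|}\Big)+O(\kappa^n+\mu).$$

For $l\notin\{0,1\}$, the main term has modulus at most $\kappa\lambda$. By (C.6), for all $a\in\mathcal K$ and $\tau\notin\{-p,q\}$,

$$|\langle s_\tau a,r(a)\rangle|\le\kappa\lambda+O(\eta^{1/4}+\kappa^n+\mu)<\lambda,$$

provided $\eta$, $\kappa^n$ and $\delta$ are small. By (A.1), the optimal activation is unique, its support is $\{-p,q\}$, and

$$\varphi_\lambda(a)=\tfrac12-G(z(a))\qquad(a\in\mathcal K).$$

**Local minima.** Let $b_1=b/\|b\|$. Since $\langle b,Ub\rangle=-\kappa(1-\kappa^{2n-2})$, we have $z(b_1)=z_\star+O(\kappa^n)$. For large $n$, the point $b_1$ lies in $\mathcal K$, and (C.3) gives $\varphi_\lambda(b_1)<\frac32\lambda^{2/3}$. By (C.2), also

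$$\varphi_\lambda(a)\ge\varphi_\lambda(b_1)+\Delta/2\qquad\text{whenever }\|z(a)-z_\star\|=\eta. \tag{C.8}$$

A minimizer $\bar a$ of $\varphi_\lambda$ over the compact set $\mathcal K$ thus has $\|z(\bar a)-z_\star\|<\eta$. So it is a local minimizer on the sphere, and its value is below $\frac32\lambda^{2/3}$.

By (C.1), (C.4) and (C.6), every point of $\mathcal K$ satisfies (2.2) when $\eta$ and $\kappa^n$ are small. Different pairs $(p,q)$ give different supports, and hence disjoint sets $\mathcal K$. ∎

## D Proof of Lemma 2.3

Fix a unit vector $a$, and suppose that an optimal $x$ has nonzero entries at $\tau\neq\tau'$. Put

$$e=a\circledast x,\qquad r=a_0-e,\qquad f=\tfrac12\big(\operatorname{sign}(x_\tau)s_\tau a+\operatorname{sign}(x_{\tau'})s_{\tau'}a\big).$$

Comparison with $x=0$ gives $\|r\|\le1$. By (A.1), $e$ and $f$ are nonzero, with

$$\langle r,e\rangle=\lambda\|x\|_1\ge\lambda\|e\|,\qquad \langle r,f\rangle=\lambda\ge\lambda\|f\| .$$

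As $\lambda>1/\sqrt2$, both $e$ and $f$ make an angle below $\pi/4$ with $r$. Thus $\langle e,f\rangle>0$, and

$$\lambda<\langle r+e,f\rangle=\langle a_0,f\rangle\le\max_\pm\tfrac12\|w_\tau\pm w_{\tau'}\|\le\sqrt{(1+\mu)/2}.$$

This is a contradiction. So optimal activations have at most one nonzero entry, and

$$\varphi_\lambda(a)=\tfrac12-\tfrac12\Big(\max_\tau|\langle a,w_\tau\rangle|-\lambda\Big)_+^2 .$$

A local minimizer with value below $1/2$ locally maximizes $|\langle a,w_\tau\rangle|$ for a maximizing $\tau$. It therefore equals $\pm w_\tau/\|w_\tau\|$. ∎

## E Proof of Theorem 3.1

Here $c,C>0$ are absolute constants that may change from line to line, and $n$ is large. Let $Z=(Z_1,\dots,Z_n)$ be uniform on the torus $\mathbb T^n\subset\mathbb C^n$. Write $S=\sum_jZ_j$, and $Z^\xi=\prod_jZ_j^{\xi_j}$ for $\xi\in\mathbb Z^n$.

**A spectrum with a hole.** Fix a smooth, nonnegative, $2\pi$-periodic function $f$ with mean one that vanishes on $[-1,1]$. For $\zeta\in\mathbb C$, put

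$$\chi(\zeta)=\frac1{2\pi}\int_0^{2\pi}f\big(\operatorname{Re}(e^{-i\phi}\zeta)\big)\,d\phi .$$

The function $\chi$ is radial, nonnegative and bounded with all its derivatives. It vanishes for $|\zeta|\le1$. Below, $\chi$ stands for $\chi(S)$, and quotients with numerator $\chi$ are zero where $|S|\le1$.

The Fourier series of $f$ shows that $\chi-1$ is the Fourier transform of a finite measure on $\{|t|\ge1\}$. By Lemma G.2(a),

$$\big|\mathbb E[\chi Z^\xi]-1_{\xi=0}\big|\le C\,(0.77)^n. \tag{E.1}$$

Put $A=\mathbb E[\chi/|S|^2]$. By Lemma G.2(c),

$$c/n\le\mathbb E[\chi/|S|^4]\le A\le C. \tag{E.2}$$

We need three further estimates.

First, let $\Gamma(\xi)=\mathbb E[\chi Z^\xi/(S|S|^2)]$. Permutation symmetry gives its value at the standard basis vectors $e_j$. Rotating all the $Z_j$ together shows that $\Gamma(\xi)=0$ unless $\sum_j\xi_j=1$. Any such $\xi$ other than the $e_j$ has $\|\xi\|_1\ge3$. So Lemma G.2(b) gives

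$$\Gamma(e_j)=\frac An,\qquad |\Gamma(\xi)|\le Cn^{-5/2}\le\frac A{4n}\quad\text{for all other }\xi. \tag{E.3}$$

Second, for $h\in\mathbb R^n$ and $H=\sum_jh_jZ_j$, consider the quadratic form

$$\mathcal Q(h)=\mathbb E\Big[\frac\chi{|S|^2}\Big(\Big|\frac HS\Big|^2+2\operatorname{Re}\frac{H^2}{S^2}\Big)\Big].$$

Its matrix is invariant under permutations. The eigenvalue in the direction $\mathbf 1$ is $3A/n$. On $\mathbf 1^\perp$, the eigenvalue is $\mathcal Q_{11}-\mathcal Q_{12}=\mathbb E[\chi/|S|^4]+O(n^{-2})$, by Lemma G.2(b) with $\|\xi\|_1=2$. By (E.2),

$$\mathcal Q(h)\ge cn^{-2}\|h\|^2\ge cn^{-3}\|h\|_1^2. \tag{E.4}$$

Third, $\mathbb E[\chi Z^\xi/S]$ also vanishes unless $\sum_j\xi_j=1$. Such a $\xi$ is not constant, so it has at least $n$ distinct permutations. Parseval's identity and $\mathbb E[\chi^2/|S|^2]\le CA$ give

$$\big|\mathbb E[\chi Z^\xi/S]\big|\le C\sqrt{A/n}\qquad\text{for all }\xi. \tag{E.5}$$

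**Construction of the kernel.** With $n$ fixed, make three choices in order.

1. Choose a trigonometric polynomial $R$ on $\mathbb T^n$, with real coefficients, uniformly close to $\sqrt\chi/|S|^2$. A Fejér mean works, since this function is continuous, real and invariant under conjugation.
2. Choose a large integer $N$. Put $t_j=N^j$ and $Z(\omega)=(e^{it_j\omega})_{j\le n}$.
3. Choose a large $L\ge N^{n+1}$, and a unit sign vector $g$ on $[0,L)$ satisfying the bounds of Lemma G.1.

Below, $o(1)$ denotes an error that these choices make as small as we wish. It is uniform in $m$, in shifts and in intervals.

For a trigonometric polynomial $T$ with real coefficients, let $[T]$ be the finitely supported real sequence with Fourier transform $\widehat g(\omega)T(Z(\omega))$. Define

$$\nu=[R],\qquad b=[\bar SR],\qquad y^\circ=[|S|^2R],\qquad x^\circ=\sum_j\delta_{t_j}.$$

Then $y^\circ=x^\circ\circledast b$, and $\langle a,b\rangle=\langle x^\circ\circledast a,\nu\rangle$ for every $a$. Translate $g$ so that $\nu,b,y^\circ$ lie in $[0,k)$, with $k-L$ independent of $L$. Set

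$$a_0=\frac{y^\circ}{\|y^\circ\|},\qquad a_\star=\frac b{\|b\|},\qquad \sigma=\frac{\|b\|}{\|y^\circ\|},\qquad x_\star=\sigma x^\circ .$$

Thus $a_0=a_\star\circledast x_\star$.

**Coherence and correlation.** For an interval $J$, let $\vartheta_J=|J\cap\operatorname{supp}g|/L$. Let $T,T'$ be any of the three polynomials above. Expanding the convolutions with $g$ and applying Lemma G.1 gives

$$\sum_{i\in J}[T](i)\,[T'](i+\tau)=\vartheta_J\,c_\tau+o(1), \tag{E.6}$$

where $c_\tau$ is the coefficient of $e^{i\tau\omega}$ in $(\bar TT')(Z(\omega))$. For large $N$, we have $c_0=\mathbb E[\bar TT']$, and every other $c_\tau$ is zero or equals $\mathbb E[\bar TT'Z^\xi]$ for some $\xi\ne0$.

In particular,

$$\|y^\circ\|^2=\mathbb E\chi+o(1),\qquad \|b\|^2=A+o(1),\qquad\|\nu\|\le C,\qquad c/\sqrt n\le\sigma\le C.$$

Each $\langle w_\tau,w_{\tau'}\rangle$ with $\tau\ne\tau'$ is a partial autocorrelation of $a_0$ at a nonzero lag. So (E.1) and (E.6) give $\mu\le C(0.77)^n+o(1)\le0.8^n$.

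Next consider a fragment cut from an interval $J\subseteq[0,k)$. If $\vartheta_J\ge1/n$, then (E.5) and (E.6) bound its normalized correlation with $a_\star$ by $C/\sqrt n$. Otherwise $|J|\le L(1/n+o(1))$. By (E.6), $a_\star$ has energy at most $1/n+o(1)$ on any interval of that length, and Cauchy–Schwarz gives the same bound. Hence $\operatorname{corr}(a_\star)\le C/\sqrt n$.

**Transfer from the torus.** For a function $\Phi$ of $\omega$, put

$$\operatorname{Av}[\Phi]=\frac1m\sum_{\omega\in(2\pi/m)\mathbb Z_m}|\widehat g(\omega)|^2\,\Phi(\omega).$$

This is an average with respect to a probability measure. Lemma G.1 gives $\operatorname{Av}[e^{i\tau\omega}]=1_{\tau\equiv0}+o(1)$. Thus, for any smooth $F$ on $\mathbb T^n$ fixed before $N$,

$$\operatorname{Av}\big[F(Z(\omega))e^{i\tau\omega}\big]=\sum_{\substack{\|\xi\|_\infty<N/2\\ \xi\cdot t\,\equiv\,\tau\ (\mathrm{mod}\ m)}}\mathbb E[FZ^\xi]+o(1), \tag{E.7}$$

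because the Fourier coefficients of $F$ are summable. The sum has at most one term. Indeed, the integers $\xi\cdot t$ in this range are distinct and have modulus below $N^{n+1}\le m/2$.

**The barrier.** Put $\lambda_1=2n^{-15}$, and define

$$\mathcal B=\{\sigma(x^\circ+h):\|h\|_1\le n^{-4}\},\qquad D_\lambda(a,x)=2\|b\|^2\Big(\frac{\psi_\lambda(a,x)}{\lambda\sigma n}-1\Big)+n^{-13}.$$

We claim that there is an absolute constant $c_0>0$ such that, for **every** unit $a\in\mathbb R^m$ and every $x=\sigma(x^\circ+h)\in\mathcal B$,

$$D_{\lambda_1}(a,x)\ge c_0n^{-3}\|h\|_1^2. \tag{E.8}$$

We eliminate $a$, as in variable projection [GP73]. Let $r=a_0-a\circledast x$. For $\gamma'>0$, minimizing frequency by frequency gives

$$\|r\|^2+\gamma'\|a\|^2\ge\frac1m\sum_\omega\frac{\gamma'|\widehat a_0|^2}{\gamma'+|\widehat x|^2}.$$

Take $\gamma'=\lambda_1\sigma n$ and $\gamma=\gamma'/\sigma^2$, so that $cn^{-14}\le\gamma\le Cn^{-27/2}$. Split $h=h'+h''$ into its parts on and off $\{t_1,\dots,t_n\}$, and let $H=\widehat h$. With $S,R,\chi$ evaluated at $Z(\omega)$, we obtain

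$$D_{\lambda_1}-n^{-13}\ge M-\|b\|^2+\frac{2\|b\|^2}n\Big(\sum_jh'_j+\|h''\|_1\Big),\qquad M=\operatorname{Av}\Big[\frac{|S|^4|R|^2}{\gamma+|S+H|^2}\Big].$$

Replacing the numerator in $M$ by $\chi$ costs $o(1)$, since $\gamma\ge cn^{-14}$. Where $\chi\ne0$, we have $|S|\ge1$ and $|H|\le n^{-4}$, so

$$\frac1{\gamma+|S+H|^2}\ge\frac1{|S|^2}\Big(1-2\operatorname{Re}\frac HS+\Big|\frac HS\Big|^2+2\operatorname{Re}\frac{H^2}{S^2}\Big)-C\|h\|_1^3-C\gamma .$$

Multiply by $\chi$ and average, using (E.7). The three orders in $h$ contribute as follows.

- The constant term is $A+o(1)$.
- By (E.3), the linear term is at least $-\frac{2A}n\sum_jh'_j-\frac A{2n}\|h''\|_1-o(1)$.
- The quadratic term is at least $\mathcal Q(h')-C\|h\|_1\|h''\|_1-o(1)$.

Since $\|b\|^2=A+o(1)$, the constant terms cancel and so do the terms linear in $h'$. This leaves

$$D_{\lambda_1}\ge\frac{3A}{2n}\|h''\|_1+\mathcal Q(h')-C\|h\|_1\|h''\|_1-C\|h\|_1^3+\big(n^{-13}-C\gamma-o(1)\big).$$

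The last bracket is nonnegative. Now (E.2), (E.4) and $\|h\|_1\le n^{-4}$ give (E.8).

**Trapped kernels.** For $\lambda\le\lambda_1/2$, put $\Lambda=1/\lambda-1/\lambda_1$. Then $1/(2\lambda)\le\Lambda\le1/\lambda$, and

$$D_\lambda=D_{\lambda_1}+\Lambda\,\frac{\|b\|^2}{\sigma n}\,\|r\|^2. \tag{E.9}$$

Let $d_\lambda(a)=\min_{x\in\mathcal B}D_\lambda(a,x)$, a continuous function of $a$. Call a unit vector $a$ *trapped* at penalty $\lambda$ if $d_\lambda(a)<c_0n^{-11}$.

By (E.8) and (E.9), the minimum for a trapped $a$ is attained in the interior of $\mathcal B$. By convexity in $x$, it is the minimum over all $x$. So, on the open set of trapped vectors, $d_\lambda$ is an increasing affine function of $\varphi_\lambda$.

Trapped vectors are close to $a_\star$. At the minimizing $x$, (E.8) and (E.9) give $\|r\|\le n^{-4}$. Also $x_\star\circledast(a_\star-a)=r+\sigma h\circledast a$. Pairing this identity with $\nu$ yields

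$$\sigma\|b\|\,\langle a_\star-a,a_\star\rangle\le Cn^{-4}.$$

Since $\sigma\|b\|\ge c/n$, we get $\|a-a_\star\|^2=2\langle a_\star-a,a_\star\rangle\le Cn^{-3}\le n^{-2}$.

**Proof of (a).** Let $\bar a$ minimize $d_\lambda$ on the unit sphere of $\mathbb R^I$. Then

$$d_\lambda(\bar a)\le D_\lambda(a_\star,x_\star)=n^{-13}.$$

So $\bar a$ is trapped. It is therefore a local minimizer of $\varphi_\lambda$, within distance $1/n$ of $a_\star$.

**Proof of (b).** Let $\lambda'$ be the current penalty and $\Lambda'=1/\lambda'-1/\lambda_1$. We follow the quantity $V=d_{\lambda'}(a)/\Lambda'$. Initially $V\le2\lambda n^{-13}$.

Zero padding does not change $V$. Lowering the penalty does not increase it, by (E.9) and $D_{\lambda_1}\ge0$. A descent path does not increase it as long as $a$ is trapped. Hence, up to and including a first time at which $a$ is not trapped,

$$d_{\lambda'}(a)\le V/\lambda'\le2n^{-12}<c_0n^{-11}.$$

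So there is no such time, and the run stays within distance $1/n$ of $a_\star$. ∎

## F Proof of Corollary 4.1

Write $\varphi^y$ for the exact cost with observation $y$. The quantity

$$\sqrt{2\varphi^y(a)}=\min_x\big(\|y-a\circledast x\|^2+2\lambda\|x\|_1\big)^{1/2}$$

is 1-Lipschitz in $y$. By (C.8), any continuous function within $\Delta/5$ of $\varphi^{a_0}$ on a set $\mathcal K$ of Appendix C has a local minimizer in that set. Those sets are disjoint and all their points satisfy (2.2). This proves (a).

For (b), call a spike of $x_0$ *isolated* if no other spike is within cyclic distance $4k$. Let $N$ count the isolated spikes. Write $y=y_1+y_2$, where $y_1$ is their contribution.

For $a\in\mathcal K$, the single-spike residual $r(a)$ is supported on $[-p,k+q)$, an interval of length at most $2k$. So each shift of $a$ meets at most one of the residuals translated to the isolated spikes. The sum of the translated single-spike solutions therefore satisfies (A.1), and $\varphi^{y_1}=N\varphi^{a_0}$ on $\mathcal K$.

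Let $M$ count ordered pairs of distinct spikes within distance $4k$. Then $\|y_2\|^2\le2M$ and $N\ge\|x_0\|_0-M$. By the law of large numbers for variables with finite-range dependence, $M/m\to8k\theta^2$ and $\|x_0\|_0/m\to\theta$ in probability. For small $\delta'$, with probability tending to one, $M\le9k\theta^2m$ and $N\ge\theta m/2$.

On this event, for all the sets $\mathcal K$ simultaneously,

$$\Big|\sqrt{2\varphi^y(a)/N}-\sqrt{2\varphi^{a_0}(a)}\Big|\le\frac{\|y_2\|}{\sqrt N}\le6\sqrt{\delta'}\qquad(a\in\mathcal K).$$

For small $\delta'$, the argument for (a) now applies to $\varphi^y/N$. ∎

## G Auxiliary Lemmas

**Lemma G.1.** *Let $K\ge3$ and $\emptyset\neq\Omega\subseteq[0,K)$. Let $g$ have independent uniform entries $\pm|\Omega|^{-1/2}$ on $\Omega$ and vanish elsewhere on $\mathbb Z$. With probability at least $1-2/K$, for all intervals $J$ and all $\tau\ne0$,*

$$\Big|\sum_{i\in J}g_ig_{i+\tau}\Big|\le\sqrt{\frac{8\log K}{|\Omega|}},\qquad\Big|\sum_{i\in J}g_i\Big|\le\sqrt{8\log K}.$$

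**Proof.** By reindexing, we may take $\tau>0$. Each sum is then a martingale with at most $|\Omega|$ nonzero increments. By Azuma's inequality, each bound fails with probability at most $2K^{-4}$. There are at most $K^3$ sums to consider. ∎

The next lemma uses Kluyver's Bessel representation of the planar random walk [Klu06].

**Lemma G.2.** *Let $Z$ and $S$ be as in Appendix E, and identify $\mathbb C$ with $\mathbb R^2$.*

*(a) If $F(\zeta)=\int e^{i\langle t,\zeta\rangle}d\pi(t)$ for a finite complex measure $\pi$ on $\{|t|\ge1\}$, then $|\mathbb E[F(S)Z^\xi]|\le\|\pi\|\,(0.77)^n$.*

*Suppose instead that $F$ is smooth, and that $F$ and all its derivatives are integrable. Then:*

*(b) For $j\in\{2,3\}$ and $\|\xi\|_1\ge j$, we have $|\mathbb E[F(S)Z^\xi]|\le C_F\,n^{-1-j/2}$.*

*(c) As $n\to\infty$, we have $n\,\mathbb E F(S)\to\frac1\pi\int F$.*

**Proof.** Independence and the integral formula for the Bessel functions $J_l$ give

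$$\big|\mathbb E[e^{i\langle t,S\rangle}Z^\xi]\big|=\prod_j|J_{\xi_j}(|t|)|.$$

We use the following standard facts [Wat44]. For $l\ne0$ and $s\ge0$, $|J_l(s)|\le\min\{2^{-1/2},(s/2)^{|l|}\}$. For $s\ge1$, $|J_0(s)|\le J_0(1)<0.77$. For $0\le s\le1$, $0\le J_0(s)\le1-s^2/4+s^4/64$.

The product is therefore at most $(0.77)^n$ for $|t|\ge1$, and at most $|t|^{\|\xi\|_1}e^{-n|t|^2/5}$ for $|t|\le1$. The first bound proves (a).

For the other parts, write $F(\zeta)=\int\widetilde F(t)e^{i\langle t,\zeta\rangle}dt$, where $\widetilde F$ is continuous, bounded and integrable. The expectation in (b) has modulus at most

$$\|\widetilde F\|_\infty\int_{\mathbb R^2}|t|^je^{-n|t|^2/5}dt+\|\widetilde F\|_1(0.77)^n\le C_F\,n^{-1-j/2}.$$

For (c), we have $\mathbb EF(S)=\int\widetilde F(t)J_0(|t|)^ndt$. The region $|t|\ge1$ contributes an exponentially small amount. Rescaling the rest by $\sqrt n$ and using dominated convergence gives

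$$n\,\mathbb EF(S)\to\widetilde F(0)\int_{\mathbb R^2}e^{-|t|^2/4}dt=\frac1\pi\int F.\qquad∎$$

In Appendix E, parts (b) and (c) are applied to $\chi(\zeta)$ divided by $\zeta|\zeta|^2$, $|\zeta|^4$ or $\zeta^2|\zeta|^2$. These functions are smooth. They and all their derivatives are $O(|\zeta|^{-3})$ at infinity, so they are integrable on the plane.
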